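# Constant markup solutions to an investment problem with shocks, beyond isoelastic profits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm chooses when to pay a random cost $I$ for a project worth $F(X)$, where the logarithms of the demand $X$ and of the cost form a Lévy process. For isoelastic $F$, the known optimal rule is to invest once $F(X)/I$ reaches a constant. We ask which other functions $F$ lead to such a rule. We assume that the discount rate is positive and exceeds the growth rate of the expected cost, and that the Gaussian part is nondegenerate (a support condition is enough for most results). The jumps may be dependent and of both signs.

With one demand factor, we find all such continuous, somewhere positive functions. They are certain powers and certain norms of two powers, the norm being given by a geometrically convergent recursion. With any number of demand factors, and $\log F$ uniformly continuous in $\log x$, we also determine when the closed solution of Nunes and Pimentel holds. It does so exactly when $F$ is a CES aggregate of explicit powers and $F(X)/I$ cannot jump upwards. We end with some comparative statics.

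## 1 Introduction

A firm that can delay an irreversible investment should wait until the value of the project exceeds its cost by a margin. In the basic real options models this margin is a constant factor $c>1$, which can be read as a markup [11]. The firm then needs to watch a single ratio, even if both the value and the cost are random.

Nunes and Pimentel [18] study this problem when the demand $X$ and the cost $I$ are independent jump diffusions and the project is worth $F(x)=Ax^\theta$. Their main result states that the firm should invest when $F(X)\ge cI$, and that until then the option is worth

$$
V_0(x,i)=\left(\frac{F(x)}{\beta}\right)^{\beta}\left(\frac{\beta-1}{i}\right)^{\beta-1},\qquad c=\frac{\beta}{\beta-1}, \tag{1}
$$

for a suitable $\beta>1$. They leave open for which more general profit functions their approach remains valid.

We answer this question for both parts of their solution, the rule and the formula. We work with a Lévy model (Assumption 2.1) that contains theirs and allows dependent jumps of infinite activity. The function $\log F$ is taken to be uniformly continuous in $\log x$. In their model this restriction is removed by Lemma 2.

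* **The rule.** For one demand factor, Theorem 1 lists all the functions $F$ with a constant markup and gives their option values. If two powers $x^{\theta_1}$ and $x^{\theta_2}$ have the same markup $c$, then there is a norm $N$ such that every $N(A_1x^{\theta_1},A_2x^{\theta_2})$ has markup $c$. Apart from single powers, no other solutions exist.
* **The formula.** For any number of demand factors, Theorem 2 lists all the cases in which the option value under a constant markup is (1). It also corrects [18]: their formula fails if the demand can jump up or the cost can jump down.

The isoelastic case is well understood, and we do not claim it as new. It goes back to McDonald and Siegel [15]. For Lévy processes it follows from Mordecki's formula [16] and the change of numéraire of Fajardo and Mordecki [14], which reduces homogeneous payoffs to one dimension. Negative effective discount rates are studied in [9].

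Without homogeneity much less is explicit. Natural half-space rules are in general not optimal [5, 17]. The available descriptions of the boundary are integral equations [6, 7] or algorithms [12], mainly for diffusions. To our knowledge, the payoffs with a constant markup have not been classified before, even without jumps, and the non-isoelastic solutions with two-sided jumps are new.

Several of our tools are borrowed. Verification through an expected supremum is due to Darling, Liggett and Taylor [8], and in general form to Bank and Föllmer [2] and El Karoui and Meziou [13]. The sufficiency part of Theorem 2 is in the spirit of the harmonic function method [3, 5]. The main new step is Proposition 3, a nonlinear counterpart of Deny's theorem [10]. Its proof adapts the classical idea of Doob's $h$-transform.

Section 2 sets up the model and Section 3 proves the two theorems. Section 4 treats comparative statics, Section 5 concludes, and Section 6 proves two auxiliary lemmas.

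## 2 The model

We first describe the demand and the cost, and then the objective of the firm.

### 2.1 The processes dynamics

Let $L=(Z,Y)$ be a Lévy process in $\mathbb R^d\times\mathbb R$, started at zero, with Lévy measure $\Pi$. It is realized on the canonical space, with the right-continuous, universally completed natural filtration. The $d$ demand factors and the cost are

$$
X_t=xe^{Z_t},\qquad I_t=ie^{Y_t},\qquad x\in(0,\infty)^d,\ i>0,
$$

with operations taken componentwise. We write $x^\theta=e^{\theta\cdot\log x}$ and

$$
\psi(a,b)=\log \mathbb E\,e^{a\cdot Z_1+bY_1}\in(-\infty,\infty].
$$

The following assumption is in force throughout.

**Assumption 2.1.**

* **(A1)** The discount rate $\rho$ is positive, and $\delta:=\rho-\psi(0,1)>0$.
* **(A2)** For every $\varepsilon>0$ and every continuous $\gamma:[0,1]\to\mathbb R^{d+1}$ with $\gamma(0)=0$, we have $\mathbb P(\sup_{t\le1}|L_t-\gamma(t)|<\varepsilon)>0$.

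We use the cost as numéraire. Let $\tilde{\mathbb P}$ have density $e^{Y_t-\psi(0,1)t}$ with respect to $\mathbb P$ up to each time $t$. Under $\tilde{\mathbb P}$, the process $L$ is Lévy, satisfies (A2), and has Lévy measure $e^v\Pi(du,dv)$. Let $\zeta$ be an independent exponential time of rate $\delta$, and set

$$
C(\theta)=\tilde{\mathbb E}\sup_{t<\zeta}e^{\theta\cdot Z_t-Y_t},\qquad \Gamma_c=\{\theta\in\mathbb R^d:C(\theta)=c\}.
$$

The next lemma is proved in Section 6.1.

**Lemma 1.**

*(a) Condition (A2) holds whenever the Gaussian covariance matrix of $L$ is nonsingular.*

*(b) We have*

$$
C(\theta)=\exp\int_0^\infty \frac{e^{-\rho t}}{t}\,\mathbb E\big(e^{\theta\cdot Z_t}-e^{Y_t}\big)^+dt>1. \tag{2}
$$

*This is finite if and only if $\psi(\theta,0)<\rho$, and then $C(\theta)\ge\delta/(\rho-\psi(\theta,0))$.*

*(c) The function $\log C$ is strictly convex on the convex set where it is finite.*

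In [18], $d=1$, and $Z,Y$ are independent, with volatilities $\sigma_X,\sigma_I>0$. They have compensated compound Poisson jumps, with intensities $\lambda_X,\lambda_I$ and relative sizes $U^X,U^I$. The expected demand and cost grow at rates $\mu_X$ and $\mu_I$. Thus (A2) holds, and $\delta>0$ is their condition $\rho>\mu_I$.

### 2.2 The valuation model

The present value of the project is a continuous function $F$ of the demand. The performance criterion and the value function are

$$
J^\tau(x,i)=\mathbb E\big[e^{-\rho\tau}(F(X_\tau)-I_\tau);\ \tau<\infty\big],\qquad V(x,i)=\sup_\tau J^\tau(x,i),
$$

where $\tau$ runs over the stopping times for which the expectation is defined.

In [18], the investment raises the profit flow by $(\kappa_1-\kappa_0)X_t^\theta$ after a lag $\ell\ge0$. This gives

$$
F(x)=(\kappa_1-\kappa_0)\frac{e^{-h\ell}}{h}\,x^\theta,\qquad h=\rho-\psi(\theta,0)>0. \tag{3}
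$$

Let $c>1$. We say that $F$ **has markup $c$** if, for all $(x,i)$, the value $V(x,i)$ is finite and is attained by

$$
\tau_c=\inf\{t\ge0:F(X_t)\ge cI_t\}.
$$

Put $z=\log x$ and $f(z)=F(e^z)$. We call $F$, or $f$, **regular** if $f>0$ and $\log f$ is uniformly continuous. Every positive $F$ with bounded elasticities is regular. For regular $f$, the modulus

$$
\omega(r)=\sup_{z,\ |a|\le r}|\log f(z+a)-\log f(z)|
$$

is finite for all $r$. With one diffusive demand factor, regularity need not be assumed (see Section 6.2 for the proof).

**Lemma 2.** *Let $d=1$ and let $Z$ have a Gaussian component. If $F$ is continuous, is positive somewhere and has a markup, then $F$ is regular.*

For continuous $f\ge0$, define

$$
Q_t=f(z+Z_t)e^{-Y_t},\qquad M_z=\sup_{t<\zeta}Q_t,\qquad Tf(z)=\tilde{\mathbb E}M_z .
$$

Then $\tau_c=\inf\{t\ge0:Q_t\ge ci\}$, and the change of measure gives

$$
J^\tau(x,i)=\tilde{\mathbb E}[Q_\tau-i;\ \tau<\zeta]. \tag{4}
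$$

The operator $T$ is monotone, subadditive and positively homogeneous. It commutes with translations, and it multiplies $e^{\theta\cdot z}$ by $C(\theta)$.

## 3 The optimal stopping time problem

We show that having a markup is an eigenvalue problem for $T$, and then we solve that problem.

### 3.1 Splitting the state space

The sufficiency part of the next result is the argument of [8] and [13, Theorem 3.1].

**Proposition 1.** *A regular $F$ has markup $c$ if and only if $Tf=cf$. In that case*

$$
V(x,i)=\tilde{\mathbb E}\,(M_z/c-i)^+, \tag{5}
$$

*and the stopping region $\{(x,i):V(x,i)=F(x)-i\}$ equals $\{(x,i):F(x)\ge ci\}$.*

*Proof.* Suppose that $Tf=cf$. By (4), the strong Markov property and the lack of memory of $\zeta$,

$$
J^\tau=\tilde{\mathbb E}\Big[c^{-1}\sup_{\tau\le t<\zeta}Q_t-i;\ \tau<\zeta\Big]\le\tilde{\mathbb E}(M_z/c-i)^+ .
$$

On $\{\tau_c<\zeta\}$ the supremum after $\tau_c$ equals $M_z\ge ci$. On the complement, $M_z\le ci$. Hence equality holds for $\tau_c$, which proves optimality and (5).

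Moreover, $V-(F-i)=\tilde{\mathbb E}(i-M_z/c)^+$. The essential infimum of $M_z$ is $f(z)$, because $Q$ is right-continuous and $\zeta$ can be arbitrarily small. This identifies the stopping region.

Conversely, let $F$ have markup $c$ and fix $x$. By (4), $V(x,\cdot)$ is a finite supremum of affine functions. At the point $i$ it is touched by one of slope $-\tilde{\mathbb P}(\tau_c<\zeta)$. Since

$$
\{M_z>ci\}\subset\{\tau_c<\zeta\}\subset\{M_z\ge ci\},
$$

we obtain

$$
-\partial_iV(x,i)=\tilde{\mathbb P}(\tau_c<\zeta)=\tilde{\mathbb P}(M_z>ci)\quad\text{for a.e. } i. \tag{6}
$$

As $0\le V<\infty$, integration shows that $\tilde{\mathbb E}M_z<\infty$. By (4), $V\le\tilde{\mathbb E}(M_z-i)^+$, which tends to zero as $i\to\infty$. Integrating (6) therefore gives (5).

Finally take $i=f(z)/c$. Then $\tau_c=0$, and (5) reads $f(z)-i=Tf(z)/c-i$. ∎

In particular, $x^\theta$ has markup $C(\theta)$ whenever this number is finite. This is the known solution [14, 16].

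### 3.2 Reducing to isoelastic functions

We first combine several powers with the same markup into a new solution.

**Proposition 2.** *Let $\theta_1,\dots,\theta_m\in\Gamma_c$ be distinct. For $u\in\mathbb R^m$, put $N_0(u)=\max_k|u_k|$ and*

$$
N_{n+1}(u)=\frac1c\,\tilde{\mathbb E}\sup_{t<\zeta}N_n\big(u_1e^{\theta_1\cdot Z_t-Y_t},\dots,u_me^{\theta_m\cdot Z_t-Y_t}\big). \tag{7}
$$

*Then $N_n$ increases to a norm $N$. If $m\ge2$,*

$$
0\le N(u)-N_n(u)\le\alpha^n\sum_{j<k}\sqrt{|u_ju_k|},\qquad \alpha=\frac1c\max_{j<k}C\Big(\frac{\theta_j+\theta_k}2\Big)<1. \tag{8}
$$

*For $A_1,\dots,A_m\ge0$, not all zero, the function $F(x)=N(A_1x^{\theta_1},\dots,A_mx^{\theta_m})$ is regular and has markup $c$. It is the only regular function with markup $c$ that satisfies*

$$
\max_kA_kx^{\theta_k}\le F(x)\le\sum_kA_kx^{\theta_k}. \tag{9}
$$

*Proof.* The case $m=1$ is immediate, so let $m\ge2$. Lemma 1(c) gives $\alpha<1$. Write $\hat T=T/c$ and $u_k(z)=A_ke^{\theta_k\cdot z}$, and put

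$$
g=\max_ku_k,\qquad s=\sum_ku_k,\qquad r=\sum_{j<k}\sqrt{u_ju_k}.
$$

Monotonicity gives $\hat Tg\ge g$. Subadditivity gives $\hat Ts\le s$ and $\hat Tr\le\alpha r$. Therefore $N_n(u(z))=\hat T^ng(z)$ increases to a function $f$ with $g\le f\le s$. By monotone convergence, $\hat Tf=f$.

By induction, each $N_n$ is a norm that depends only on the $|u_k|$ and is nondecreasing in them. The same is true of $N$. Hence $f(z+a)\le f(z)\max_ke^{\theta_k\cdot a}$, so $f$ is regular. By Proposition 1 it has markup $c$.

Now let $f_1$ be any regular solution of $\hat Tf_1=f_1$ with $g\le f_1\le s$. If $u_k$ is the largest of the $u_j$, then $u_j\le\sqrt{u_ju_k}$ for every $j$. Thus $g\le f_1\le g+r$. Applying $\hat T$ repeatedly gives

$$
\hat T^ng\le f_1\le\hat T^ng+\alpha^nr .
$$

Letting $n\to\infty$ yields $f_1=f$. Taking $f_1=f$ and $z=0$ yields (8). ∎

Next we go in the opposite direction. Every solution is touched from below, at every point, by a mixture of powers with the same markup.

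**Proposition 3.** *Let $f$ be regular with $Tf=cf$. For each $z\in\mathbb R^d$ there is a probability measure $\mu_z$ on $\Gamma_c$ such that*

$$
f(z+a)\ge f(z)\int e^{\theta\cdot a}\,\mu_z(d\theta)\qquad\text{for all }a\in\mathbb R^d. \tag{10}
$$

*Proof.* **Step 1: a Markov chain that follows the maximum.** Let $\mathcal R$ be the closure of $\{L_t:t<\zeta\}$, a random compact set. Let $(W_z,U_z)$ maximize $e^{-y}f(z+w)$ over $(w,y)\in\mathcal R$. The measurable maximum theorem [1, Theorem 18.19] allows us to choose it jointly measurable in $z$ and the sample point. Since $Tf=cf$, the formula

$$
p(z,B)=\frac{\tilde{\mathbb E}\big[e^{-U_z}f(z+W_z);\ z+W_z\in B\big]}{cf(z)}
$$

defines a probability kernel. Let $(z_n)$ be the corresponding Markov chain started at $z$, with expectation $\mathbf E$. Put

$$
\chi_n(a)=\frac{f(z_n+a)}{f(z_n)}.
$$

For all $z$ and $a$,

$$
\int p(z,dz')\frac{f(z'+a)}{f(z')}=\frac{\tilde{\mathbb E}[e^{-U_z}f(z+a+W_z)]}{cf(z)}\le\frac{Tf(z+a)}{cf(z)}=\frac{f(z+a)}{f(z)} .
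$$

So each $\chi_n(a)$ is a positive supermartingale, and almost surely it converges for all rational $a$. The functions $\log\chi_n$ vanish at zero and share the modulus $\omega$. Hence $\chi_n$ converges almost surely, locally uniformly, to a positive continuous function $\chi$. By Fatou's lemma,

$$
\mathbf E\chi(a)\le f(z+a)/f(z). \tag{11}
$$

**Step 2: the limit is an exponential.** Fix $w\in\mathbb R^d$ and $\varepsilon\in(0,1)$, and put $\omega_0=\omega(|w|+1)$. Let $\gamma$ be the piecewise linear path through $(0,0)$, $(w,0)$ and $(w,-3-2\omega_0)$ at times $0$, $1/3$ and $2/3$, constant afterwards. By (A2), the event

$$
G=\Big\{\tfrac23<\zeta<1,\ \sup_{t\le1}|L_t-\gamma(t)|<\varepsilon\Big\}
$$

has positive probability.

On $G$, for every starting point $z$, the quantity $\log(Q_t/f(z))$ is at most $1+\omega_0$ for $t\le1/3$. It is at least $2+\omega_0$ at $t=2/3$. The maximizer therefore lies in the closure of $\{L_t:1/3\le t<\zeta\}$, and so $|W_z-w|\le\varepsilon$. Also $e^{-U_z}f(z+W_z)\ge f(z)$, because $0\in\mathcal R$.

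Consequently, from every state, the next step of the chain lies within $\varepsilon$ of $w$ with probability at least $\tilde{\mathbb P}(G)/c$. Apply the conditional Borel–Cantelli lemma for rational $w$ and $\varepsilon$. Almost surely, every point of $\mathbb R^d$ is then a limit point of the steps $w_n=z_{n+1}-z_n$.

We have the identity $\chi_n(w_n+a)=\chi_n(w_n)\chi_{n+1}(a)$. Along a subsequence with $w_n\to w$ it gives $\chi(w+a)=\chi(w)\chi(a)$. Thus $\chi(a)=e^{\Theta\cdot a}$ for a random vector $\Theta$.

**Step 3: the exponent lies in $\Gamma_c$.** We have $T\chi_n(0)=c$ for all $n$, so Fatou's lemma gives $C(\Theta)\le c$. For equality we must show that no mass escapes to infinity. For $R>1$, let

$$
g_R(z)=\tilde{\mathbb E}\big[e^{-Y_\zeta}f(z+Z_\zeta);\ |Z_\zeta|\ge R-1\big].
$$

Almost surely $L$ does not jump at $\zeta$, so $Q_\zeta\le M_z$. Hence $g_R(z)$ is finite and tends to zero as $R\to\infty$. The ratio $g_R(z_n)/f(z_n)$ is the integral of $\chi_n$ against a fixed measure. By Tonelli's theorem it is a supermartingale.

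For $k>0$, let $\sigma$ be the first time at which both $Q_t>k$ and $|Z_t|>R$. By right-continuity, $Q_\sigma\ge k$ and $|Z_\sigma|\ge R$. Given $\sigma<\zeta$, the event $|L_\zeta-L_\sigma|\le1$ has probability $p_0=\tilde{\mathbb P}(|L_\zeta|\le1)>0$. Therefore

$$
p_0\,\tilde{\mathbb P}(\sigma<\zeta)\le\tilde{\mathbb P}\big(Q_\zeta\ge ke^{-1-\omega(1)},\ |Z_\zeta|\ge R-1\big).
$$

Integrating over $k$, and writing $K=e^{1+\omega(1)}/p_0$, we get

$$
\tilde{\mathbb E}\sup_{t<\zeta}Q_t\mathbf 1_{\{|Z_t|>R\}}\le Kg_R(z)\qquad\text{for all } z.
$$

Now split the supremum that defines $T\chi_n(0)$ according to whether $|Z_t|\le R$. This gives

$$
c\le C(\Theta)\max_{|a|\le R}\frac{\chi_n(a)}{\chi(a)}+K\,\frac{g_R(z_n)}{f(z_n)} .
$$

The maximum tends to $1$ as $n\to\infty$. By Fatou's lemma and the supermartingale property,

$$
0\le\mathbf E[c-C(\Theta)]\le Kg_R(z)/f(z).
$$

Letting $R\to\infty$ shows that $\Theta\in\Gamma_c$ almost surely. Take $\mu_z$ to be the law of $\Theta$. Then (11) is (10). ∎

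### 3.3 Original problem

We can now list the projects with a constant markup.

**Theorem 1.** *Let Assumption 2.1 hold and let $c>1$.*

*(a) For any $d$, a regular function with markup $c$ exists if and only if $\Gamma_c\neq\emptyset$.*

*(b) Let $d=1$, and let $F$ be regular. If $Z$ has a Gaussian component, it is enough that $F$ be continuous and somewhere positive. Then $F$ has markup $c$ if and only if one of the following holds:*

* *$\Gamma_c=\{\theta\}$ and $F(x)=Ax^\theta$, with $A>0$;*
* *$\Gamma_c=\{\theta_1,\theta_2\}$ with $\theta_1<\theta_2$, and*
$$
F(x)=N(A_1x^{\theta_1},A_2x^{\theta_2}),
$$
*where $A_1,A_2\ge0$ are not both zero and $N$ is the norm of Proposition 2.*

*In both cases the value function is (5).*

*Proof.* Part (a) follows from Propositions 1–3.

In (b), sufficiency is Proposition 2. For necessity, Lemma 2 allows us to assume that $F$ is regular, and then $Tf=cf$. The set $\Gamma_c$ is nonempty by (a), and it has at most two points by Lemma 1(c). For $\theta_k\in\Gamma_c$, put

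$$
A_k=\inf_zf(z)e^{-\theta_kz}.
$$

The lower bound in (9) holds by definition. By (10),

$$
f(z+a)e^{-\theta_k(z+a)}\ge\mu_z(\{\theta_k\})f(z)e^{-\theta_kz}\qquad\text{for all } a.
$$

Taking the infimum over $a$ gives $A_ke^{\theta_kz}\ge\mu_z(\{\theta_k\})f(z)$. Summing over $k$ gives the upper bound in (9), so the $A_k$ are not all zero. The uniqueness in Proposition 2 finishes the proof. ∎

**Remark 3.1.** The second case is the usual one. Take the model of [18] with bounded jumps of $Z$. Then $\{\theta:\psi(\theta,0)<\rho\}$ is a bounded open interval containing zero. By Lemma 1, $C$ is strictly convex there and tends to infinity at both ends. Put $c_*=\min C$. No function has a markup $c<c_*$, the multiples of one power have markup $c_*$, and every $c>c_*$ gives a two-parameter family.

A member of this family need not be monotone. It is nondecreasing when $\mathbb EZ_1<0$ and $c_*<c\le C(0)$. Indeed, by convexity, monotone convergence and independence, (2) shows that the right derivative of $\log C$ at zero is

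$$
\mathbb EZ_1\int_0^\infty e^{-\rho t}\,\mathbb P(Y_t<0)\,dt<0.
$$

Both exponents are then nonnegative.

It remains to decide when (5) reduces to (1). The relevant condition says that $F(X)/I$ cannot jump upwards:

$$
F(xe^u)\le e^vF(x)\qquad\text{for all } x \text{ and all }(u,v)\in\operatorname{supp}\Pi. \tag{J}
$$

We use the following theorem of Deny [10]. Let $\eta$ be a positive Radon measure on $\mathbb R^d$ with full support. If $H\ge0$ is continuous and $H(z)=\int H(z+w)\,\eta(dw)$ for all $z$, then $H(z)=\int e^{a\cdot z}\mu(da)$ for a finite measure $\mu$ carried by $\{a:\int e^{a\cdot w}\eta(dw)=1\}$.

**Theorem 2.** *Let Assumption 2.1 hold, with any $d$. Let $F$ be regular, $\beta>1$ and $c=\beta/(\beta-1)$. If $F$ has markup $c$, then $V\ge V_0$ on $\{F(x)<ci\}$. Furthermore, the following are equivalent:*

*(i) $F$ has markup $c$, and $V=V_0$ on $\{F(x)<ci\}$;*

*(ii) $F$ has markup $c$, and (J) holds;*

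*(iii) (J) holds, and*

$$
F(x)=\Big(\int x^a\,\mu(da)\Big)^{1/\beta} \tag{12}
$$

*for a finite nonzero measure $\mu$ on $\{a:\psi(a,1-\beta)=\rho\}$.*

*Proof.* **The inequality.** Let $F$ have markup $c$ and fix $x$. For $i>F(x)/c$, define the expected overshoot

$$
D(i)=\tilde{\mathbb E}[Q_{\tau_c}-ci;\ \tau_c<\zeta]\ge0 .
$$

By (4) and (6), $V=D(i)-(c-1)\,i\,\partial_iV$ for a.e. such $i$. Since $(c-1)(\beta-1)=1$, this means that

$$
\partial_i\big(i^{\beta-1}V\big)=(\beta-1)\,i^{\beta-2}D(i).
$$

The function $i^{\beta-1}V_0$ does not depend on $i$, and $V=V_0=F(x)/\beta$ at $i=F(x)/c$. Hence $V\ge V_0$, with equality for all $i>F(x)/c$ if and only if $D=0$ a.e.

**(i) ⇔ (ii).** Under (J), the process $Q$ has no upward jumps, so $D=0$.

Suppose instead that (J) fails at some $x$ and $(u,v)\in\operatorname{supp}\Pi$. By continuity there are $\varepsilon,r>0$ such that

* $Q_t<F(x)e^{\varepsilon}$ whenever $|L_t|\le r$;
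* $Q_t>F(x)e^{2\varepsilon}$ whenever $|L_t-(u,v)|\le2r$.

The jumps within distance $r$ of $(u,v)$ arrive at a positive finite rate, independently of the rest of $L$. So with positive probability the first of them occurs before $\zeta$, and before $L$ has left the ball of radius $r$. It follows that $D(i)>0$ for $e^\varepsilon<ci/F(x)<e^{2\varepsilon}$, and (i) fails.

**(i) ⇒ (iii).** We already know that (J) holds. Differentiating (1) and (5) in $i$ gives

$$
\tilde{\mathbb P}(M_z>k)=(f(z)/k)^\beta,\qquad k\ge f(z). \tag{13}
$$

Let $Q^*=\sup_{t\le1}Q_t$. By (13) and the Markov property at time $1$,

$$
f(z)^\beta=k^\beta\,\tilde{\mathbb P}\Big(\sup_{t\le1,\ t<\zeta}Q_t>k\Big)+e^{-\delta}\,\tilde{\mathbb E}\big[Q_1^\beta;\ Q^*\le k\big]. \tag{14}
$$

In particular $\tilde{\mathbb E}Q_1^\beta<\infty$. Put $p_1=\tilde{\mathbb P}(\sup_{t\le1}|L_t|\le1)>0$. Stopping at the first passage of $Q$ above $k$ gives

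$$
p_1\,\tilde{\mathbb P}(Q^*>k)\le\tilde{\mathbb P}\big(Q_1\ge ke^{-1-\omega(1)}\big)=o(k^{-\beta}).
$$

Letting $k\to\infty$ in (14), we obtain

$$
f(z)^\beta=\int f(z+w)^\beta\,\eta(dw),\qquad \eta(dw)=e^{-\rho}\,\mathbb E\big[e^{(1-\beta)Y_1};\ Z_1\in dw\big].
$$

The measure $\eta$ is locally finite, because it integrates a positive continuous function. It has full support by (A2). Since $\int e^{a\cdot w}\eta(dw)=e^{\psi(a,1-\beta)-\rho}$, Deny's theorem gives (12).

**(iii) ⇒ (ii).** By (12), $e^{-\delta t}Q_t^\beta$ is a $\tilde{\mathbb P}$-martingale. Hence so is $Q_t^\beta\mathbf 1_{\{t<\zeta\}}$, in the filtration that also records whether $\zeta$ has occurred. This martingale is eventually zero, and by (J) it has no upward jumps. Optional stopping at its first passage above $k^\beta$ gives (13); this is Doob's maximal identity. Integrating (13) gives $Tf=cf$, and Proposition 1 applies. ∎

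For $d=1$, strict convexity of $\psi(\cdot,1-\beta)$ leaves at most two exponents in (12). So $F$ has the constant elasticity of substitution (CES) form

$$
F(x)=(B_1x^{a_1}+B_2x^{a_2})^{1/\beta}.
$$

For example, take the model of [18] with $\mu_X=\mu_I=0$, $U^X\le0\le U^I$ and $\rho=\psi(0,-1)$. For $\beta=2$ the exponents are $0$ and $1$. A project worth $\sqrt{B_1+B_2x}$ should be undertaken when its value reaches twice its cost. Before that, the option is worth $(B_1+B_2x)/(4i)$.

**Corollary 1.** *In the model of [18], let $\lambda_X,\lambda_I>0$, and let $F$ be given by (3) with $\theta>0$. Then $F$ has markup $c=C(\theta)$. Formula (1) holds if and only if $U^X\le0\le U^I$ almost surely, and then $\psi(\theta\beta,1-\beta)=\rho$.*

*Proof.* The markup comes from Proposition 1. By independence, $\Pi$ is carried by the two axes, so (J) is the stated sign condition. If (12) holds for this $F$, then $\mu$ is concentrated at $\theta\beta$, by uniqueness of Laplace transforms. ∎

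**Remark 3.2.** The proof in [18] applies the generator to a power function, although a jump into the stopping region lands where the candidate value is no longer that power. This is why the sign condition is needed. Also, the function $j(r)$ printed there equals $\psi(\theta r,1-r)-\rho+\sigma_I^2r$, and its last term should be removed.

## 4 Comparative statics

We consider first changes in the function $F$, and then changes in the parameters of the processes.

### 4.1 Comparative statics for the value of the project

Part (b) below covers a fixed operating cost, and an investment that changes the elasticity of the profit. Part (c) applies whether or not the markup is constant.

**Proposition 4.**

*(a) If a regular $F$ has a markup, then $\log F$ is convex in $\log x$.*

*(b) Let $d=1$ and let $Z$ have a Gaussian component. Let $F$ be a finite sum of at least two distinct powers with nonzero real coefficients, positive somewhere. Then $F$ has no markup.*

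*(c) Let $F$ be any regular function and let $c>1$. If $V(x,i)=F(x)-i$ whenever $F(x)\ge ci$, then $c\ge\inf_\theta C(\theta)$.*

*Proof.* (a) By (10) and Jensen's inequality, $\log f$ has a supporting affine function at every point.

(b) Otherwise Theorem 1 gives $F=N(u_1,u_2)$, with $u_k=A_kx^{\theta_k}$ and $A_1,A_2>0$. By (9), $(F-u_1)/u_2$ takes values in $[0,1]$ and tends to $1$ as $x\to\infty$. A finite sum of powers that is bounded on $(0,\infty)$ is constant, so $F=u_1+u_2$.

Then $T(u_1+u_2)=Tu_1+Tu_2$. This forces $\theta_1w-y$ and $\theta_2w-y$ to have a common maximizer $(w,y)\in\mathcal R$ almost surely. They have none when $1/2<\zeta<1$ and $L$ is close to a straight path along which the first increases and the second decreases. This contradicts (A2).

(c) Let $\mathcal K$ be the set of functions $\varphi$ with $\varphi(0)=0$ and modulus at most $\omega$ such that, for all $z$ and $\tau$,

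$$
\mathbb E\big[e^{-\rho\tau}\big(e^{\varphi(z+Z_\tau)-\varphi(z)}-e^{Y_\tau}/c\big);\ \tau<\infty\big]\le1-1/c .
$$

By hypothesis, $\log(f/f(0))\in\mathcal K$. The set $\mathcal K$ is convex. It is compact for locally uniform convergence, by the Arzelà–Ascoli theorem and Fatou's lemma. It is preserved by the commuting continuous affine maps $\varphi\mapsto\varphi(\cdot+a)-\varphi(a)$.

By the Markov–Kakutani theorem these maps have a common fixed point in $\mathcal K$. It is additive and continuous, so $\varphi(z)=\theta\cdot z$ for some $\theta$.

Thus, for the project $x^\theta$, immediate investment is optimal when $x^\theta=ci$. This requires $\psi(\theta,0)<\rho$, since otherwise investing at time $1$ would be strictly better. Proposition 1 now gives $c\ge C(\theta)$. ∎

### 4.2 Comparative statics for the parameters

We return to the model of [18], with $F$ given by (3). Let $q^\star$ be the optimal threshold for $X^\theta/I$. The monotonicity results of [18] assume deterministic jumps and, for the demand parameters, a positive lower bound on $\theta$. Formula (2) removes both restrictions for the volatilities and the intensities.

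**Proposition 5.** *For any jump laws with finite means, $q^\star$ is nondecreasing in $\sigma_I$ and $\lambda_I$. If $0<\theta\le1$, it is also nondecreasing in $\sigma_X$ and $\lambda_X$.*

*Proof.* We have $q^\star=he^{h\ell}C(\theta)/(\kappa_1-\kappa_0)$. Use (2), the identity $(b-a)^+=(a-b)^++b-a$, and the integral $\int_0^\infty t^{-1}(e^{-\delta t}-e^{-ht})\,dt=\log(h/\delta)$. They give

$$
q^\star=\frac{\delta e^{h\ell}}{\kappa_1-\kappa_0}\exp\int_0^\infty\frac{e^{-\rho t}}t\,\mathbb E\big(e^{Y_t}-e^{\theta Z_t}\big)^+dt .
$$

Raising a volatility or an intensity multiplies $e^{Y_t}$ or $e^{Z_t}$, in law, by an independent positive variable of mean one. It leaves $\delta$ unchanged.

The function $(i-x^\theta)^+$ is convex in $i$, and also in $x$ when $0<\theta\le1$. By Jensen's inequality the integral does not decrease. Finally, $h$ does not depend on the cost parameters. For $0<\theta\le1$ it is nondecreasing in $\sigma_X$ and $\lambda_X$, because $x^\theta$ is concave. ∎

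## 5 Conclusion

Under Assumption 2.1, and with one demand factor, we have found all the regular project values with a constant markup, for jumps of either sign. Each is built from one or two isoelastic functions that share this markup. With any number of factors, the closed solution (1) belongs exactly to the CES aggregates (12) that satisfy (J).

Two questions remain open. When (J) fails, we know the norm $N$ through the recursion (7) and the error bound (8), but not in elementary form. When (J) fails and $d\ge2$, Propositions 2 and 3 give many solutions and a necessary condition, but not a full list.

## 6 Proofs

### 6.1 Proof of Lemma 1

(a) Write $L_t=b_rt+B_t+S^r_t+P^r_t$. Here $B$ is the Gaussian part, $S^r$ is the compensated sum of the jumps of size at most $r$, and $P^r$ is the sum of the other jumps. These three processes are independent.

For small $r$, Doob's inequality shows that $\sup_{t\le1}|S^r_t|<\varepsilon/2$ with positive probability. The process $P^r$ vanishes on $[0,1]$ with positive probability. By the support theorem for nondegenerate Brownian motion, $B_t$ stays within $\varepsilon/2$ of $\gamma(t)-b_rt$ on $[0,1]$ with positive probability. Intersecting the three events gives (A2).

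(b) Put $\xi=\theta\cdot Z-Y$ and $S_\theta=\sup_{t<\zeta}\xi_t$. We use the Wiener–Hopf factorization [4, Section VI.2]. It states that $S_\theta$ is independent of $\xi_\zeta-S_\theta$, and is infinitely divisible with no drift and with Lévy measure

$$
\int_0^\infty t^{-1}e^{-\delta t}\,\tilde{\mathbb P}(\xi_t\in dy)\,dt\quad\text{on }(0,\infty).
$$

The exponential formula, followed by the change of measure, gives (2). The integral there is positive by (A2). Moreover,

$$
C(\theta)\,\tilde{\mathbb E}e^{\xi_\zeta-S_\theta}=\tilde{\mathbb E}e^{\xi_\zeta}=\delta\int_0^\infty e^{(\psi(\theta,0)-\rho)t}dt .
$$

The second factor on the left lies in $(0,1]$, which proves the remaining claims.

(c) The map $\theta\mapsto S_\theta$ is convex, so $\log C$ is convex by Hölder's inequality. If it were not strictly convex, then $S_\theta-S_{\theta'}$ would be almost surely constant for some $\theta\ne\theta'$.

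Apply (A2) on the event $1/2<\zeta<1$. The path $\gamma=0$ shows that the constant is zero. Now choose $w$ with $(\theta-\theta')\cdot w=4$ and take $\gamma(t)=t(w,\theta'\cdot w)$. This shows that $S_\theta-S_{\theta'}>1$ with positive probability, a contradiction. ∎

### 6.2 Proof of Lemma 2

Let $\sigma_a=\inf\{t\ge0:Z_t=a\}$ and $r(a)=\mathbb Ee^{-\rho\sigma_a}$. Because $Z$ has a Gaussian component, it has a bounded continuous $\rho$-potential density $u$, and $r(a)=u(a)/u(0)$ [4, Section II.5]. Hence $r(a)\to1$ as $a\to0$.

Let $c$ be the markup, let $f(z)>0$, and take $i=f(z)/c$. Immediate investment is then optimal. By (A1), the expected discounted cost at any stopping time is at most $i$. Comparing with $\sigma_a$ gives $f(z)-i\ge r(a)f(z+a)-i$, that is,

$$
f(z)\ge r(a)f(z+a)\qquad\text{whenever } f(z)>0. \tag{15}
$$

Suppose that $z_n\to z^*$ and $f(z_n)>0$. For a large fixed $m$ and all $n\ge m$, we have $r(z_m-z_n)\ge1/2$. By (15), $f(z_n)\ge f(z_m)/2$, and so $f(z^*)>0$. The nonempty open set $\{f>0\}$ is therefore closed, and it equals $\mathbb R$.

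Applying (15) at $z$ and at $z+a$ now gives, for small $a$,

$$
|\log f(z+a)-\log f(z)|\le-\log\min\{r(a),r(-a)\}.
$$

The right side does not depend on $z$ and tends to zero with $a$. ∎
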